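# How many attention heads does reasoning with abstract symbols require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boix-Adserà et al. proved that a one-layer transformer with a trained readout learns every regression template task, even when tested on symbols absent from its training data. Their theorem takes all four width parameters to infinity, and it needs a cosine activation and generic hyperparameters. We replace these assumptions by necessary and sufficient conditions on the finite network. With any non-polynomial activation, a single wide head suffices. With a non-constant polynomial activation, including the identity, many heads are needed, but each may have dimension one. The required widths do not depend on the vocabulary size. At infinite width we improve the dependence on the data diversity $\rho$ from $\rho^{-1/2}$ to the optimal $\rho^{-1}$ on unseen symbols. We also extend the guarantee to tasks whose labels are themselves unseen symbols.

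## 1 Introduction

Renaming the variables of a program does not change what it computes, so a model that has learned to evaluate programs should cope with names it has never met. Boix-Adserà, Saremi, Abbe, Bengio, Littwin and Susskind [BSA+24] proved that transformers acquire this ability from diverse data, while fully-connected networks do not. Their transformer has infinitely many heads, each of infinite dimension. Does a finite transformer have the same ability? Which of its dimensions have to be large?

We answer both questions for their architecture and training rule. We (i) prove generalization on unseen symbols at finite width; (ii) show that each of our conditions on the architecture is necessary; and (iii) strengthen the infinite-width guarantee in its rate and in the labels it allows.

### 1.1 Template tasks as a test of relational reasoning

**Regression setting.** A template is a string with wildcards. In the *same/different task*, the templates $\alpha\alpha$ and $\alpha\alpha'$ have labels $+1$ and $-1$. The learner sees strings such as $\mathtt{AA}$ and $\mathtt{AB}$. It is tested on $\mathtt{CC}$ and $\mathtt{CD}$, whose symbols never occurred in training.

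**Next-token-prediction setting.** Here the label may be a wildcard. For example, the template $\mathtt{print}(\alpha)$ with label $\alpha$ asks the learner to output a symbol that was never a training label.

### 1.2 Main results

Write $H$ for the number of heads, $D$ for the head dimension, $d$ for the embedding dimension and $M$ for the MLP width. Write $\phi$ for the activation, $\beta$ for the inverse softmax temperature and $\gamma$ for the strength of the positional embeddings.

The main theorem of [BSA+24] (their Theorem 3.4) treats $H=D=d=M=\infty$ and $\phi(t)=\cos(b_1t+b_2)$, for almost every $(\beta,\gamma,b_1,b_2)$. It bounds the error after $n$ samples of diversity $\rho$ by $O(n^{-1/2}+\rho^{-1/2})$.

**(1) An exact criterion at finite width.** Define the *effective width*
$$
w=\begin{cases}\min(d,M,HD)&\text{if $\phi$ is not a polynomial,}\\ \min(d,M,H)&\text{if $\phi$ is a polynomial.}\end{cases}
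$$

**Theorem 1.1** (Informal Theorems 3.1 and 3.7). *A sequence of transformers with trained readouts eventually generalizes on unseen symbols, on every regression template task and to every accuracy, if and only if $\beta\gamma\ne0$, $\phi$ is non-constant, and $w\to\infty$.*

In particular, one head suffices with ReLU, GELU or tanh. With a polynomial activation, a bounded number of heads cannot learn the same/different task to arbitrary accuracy, however large the other dimensions are.

**(2) Every non-constant activation works, at a faster rate.** It was conjectured in [BSA+24] that most non-polynomial activations succeed at infinite width. We prove more than this.

**Theorem 1.2** (Informal Theorem 3.8). *At infinite width, for every non-constant $\phi$ and all $\beta,\gamma\neq0$, the error on unseen symbols is $O(n^{-1/2}+\rho^{-1})$. The term $\rho^{-1}$ cannot be improved for this estimator.*

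**(3) The labels may be unseen symbols.** In [BSA+24] a trainable multiple of the identity is added to each value-output matrix. It is shown there that, for copying a single token, this makes the test loss decrease at time zero. We obtain a guarantee at convergence for all templates.

**Theorem 1.3** (Informal Theorem 4.1). *With this copying path, an infinitely wide transformer trained with the cross-entropy loss generalizes on unseen symbols in every next-token template task whose labels are fixed tokens or wildcards of the input.*

### 1.3 Related literature

The framework, and the idea of comparing the kernel matrix with a block matrix indexed by templates, are from [BSA+24]. The closest later work is by Guan and Bradic [GB26], who prove margin guarantees for kernel logistic regression with a fixed label set. They assume that the template kernel matrix is positive definite, and they relate it to finite transformers by convergence on a fixed dataset. Lemma 3.4 verifies their assumption for the transformer kernel with any non-constant activation. Both works use a kernel that is exactly invariant under renaming symbols. With finitely many heads, the kernel is random and lacks this invariance even when $D=d=M=\infty$.

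Lazić et al. [LFGS26] show that the unembeddings of unseen tokens collapse during training. They find experimentally that copying heads and frozen embeddings repair this. Theorem 4.1 is a guarantee for a model of that kind.

The infinite-head limit of attention is due to Hron et al. [HBSN20], and limits with finitely many heads are studied in [SKI25]. Fu et al. [FGBM23] analyze random ReLU attention features with many heads. Kajitsuka and Sato [KS24] show that one softmax head with chosen weights can separate contexts. Our proofs adapt three classical tools: stability of regularized learning [BE02], Hermite expansions of neural kernels [DFS16, JGH18], and the non-polynomial criterion for universal approximation [LLPS93].

## 2 Formal definition of template tasks

Let $\mathcal X$ be a set of tokens and $\mathcal W$ a finite set of wildcards. As in [BSA+24], all strings and templates end with a token [CLS] that occurs nowhere else in them. Their length is $k\ge2$.

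**Definition 2.1.** A **template task** has templates $z_1,\dots,z_r\in(\mathcal X\cup\mathcal W)^k$, probabilities $\mu_j>0$, labels $f_j\in\mathbb R$ and a noise level $\sigma\geq0$. No two templates differ only by a renaming of wildcards. Each $z_j$ has a distribution $\mu_{\mathrm{sub},j}$ on injective maps $s:\mathcal W\to\mathcal X$.

To draw a sample, pick $j\sim\mu$, substitute $s\sim\mu_{\mathrm{sub},j}$ into $z_j$, and add independent $N(0,\sigma^2)$ noise to $f_j$. The **diversity** $\rho$ is given by
$$1/\rho=\max_{j,t}\ \mathbb P_{s\sim\mu_{\mathrm{sub},j}}[t\in s(\mathcal W)].$$

**Definition 2.2.** Let $\mathcal R$ be the set of tokens that occur in the templates. All other tokens are **symbols**. The **type** of a string is the template, up to renaming, obtained by replacing its distinct symbols by distinct wildcards. An **instance** of $z_j$ is a string of type $z_j$. It is **unseen** if none of its symbols occurs in the training data.

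Our test strings are instances. The theorem of [BSA+24] is worded so that a test wildcard may also be replaced by a token of another template. Its proof, which identifies the test string with a row of the block matrix, covers instances.

Throughout, $c,C>0$ denote constants that depend only on $\phi,\beta,\gamma$, the templates, $\mu$, the labels and $\sigma$. They do not depend on the vocabulary, the substitution distributions or the widths.

A training sample is *clean* if it is an instance of the template that generated it, and *bad* otherwise. Put $\mu_0=\frac12\min_j\mu_j$. We call $n$ training strings **$\nu$-diverse** if:

- each template has at least $\mu_0n$ clean samples;
- at most $\nu n$ samples are bad;
- each symbol occurs in at most $\nu n$ strings.

**Lemma 2.3.** *Let $\delta\in(0,1)$ and $\nu=C(1/\rho+\sqrt{\log(2/\delta)/n})$ with $C$ large. If $\nu\le1$, the training strings are $\nu$-diverse with probability at least $1-\delta$.*

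*Proof.* The indicator vector of the tokens substituted in one sample has norm at most $\sqrt k$, and each of its coordinates has mean at most $1/\rho$. The average of $n$ such vectors has expected Euclidean distance at most $\sqrt{k/n}$ from its mean. McDiarmid's inequality now gives the last two conditions, since a bad sample substitutes a token of $\mathcal R$. The first follows from Hoeffding's inequality. ∎

## 3 Analysis in the regression setting

### 3.1 Transformer random features and their limits

We use the architecture of [BSA+24, Appendix H]. The activation $\phi$ is always continuous and of at most polynomial growth. The token embeddings $e_t\in\mathbb R^d$, the positional embeddings $P_i\in\mathbb R^d$, and the matrices $W_{K,h},W_{Q,h},W_{V,h},W_{O,h}\in\mathbb R^{D\times d}$ and $W_A,W_B\in\mathbb R^{M\times d}$ have independent $N(0,1)$ entries. For a string $x$, put $v_i=e_{x_i}+\gamma P_i$ and
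$$
\begin{aligned}
a^h&=\mathrm{smax}\Big(\frac{\beta\langle W_{K,h}v_k,W_{Q,h}v_i\rangle}{d\sqrt D}\Big)_{i\le k},&
o^h&=\frac1{\sqrt d}\sum_i a_i^hW_{V,h}v_i,\\
\bar o&=\frac1{\sqrt{HD}}\sum_hW_{O,h}^To^h,&
\Phi(x)&=\frac1{\sqrt{dM}}W_B^T\phi\Big(\frac{W_A\bar o}{\sqrt d}\Big).
\end{aligned}
$$
Only the readout $\theta$ is trained. Gradient flow with weight decay $\lambda>0$ converges to $\hat f(x)=\langle\hat\theta,\Phi(x)\rangle$, where
$$
\hat\theta=\arg\min_\theta\ \frac1n\sum_{i=1}^n(\langle\theta,\Phi(x^i)\rangle-y_i)^2+\lambda\|\theta\|^2. \tag{1}
$$
This is ridge regression with the random kernel $\hat K(x,y)=\langle\Phi(x),\Phi(y)\rangle$.

We describe the limits of $\hat K$ through an *ideal head*. It consists of independent standard Gaussians $(\zeta_t)_{t\in\mathcal X}$ and $(p_i)_{i\le k}$, and an independent variable $T=\sqrt{(1+\gamma^2)\chi_D^2/D}$. When $D=\infty$ we set $T=\sqrt{1+\gamma^2}$. Its attention weights, token masses and feature vector are
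$$
a(x)=\mathrm{smax}\big(\beta T(\zeta_{x_i}+\gamma p_i)\big)_{i\le k},\qquad m_t(x)=\sum_{i:x_i=t}a_i(x),\qquad\psi(x)=(\gamma a(x),m(x)). \tag{2}
$$
Let $K^{\rm attn}_{H,D}(x,y)$ be the average of $\langle\psi(x),\psi(y)\rangle$ over $H$ independent ideal heads. When $H=\infty$ it is the expectation. Finally, let
$$K_{H,D}(x,y)=\mathbb E_g[\phi(g_x)\phi(g_y)],$$
where $g$ is a centered Gaussian process with covariance $K^{\rm attn}_{H,D}$. The kernel of [BSA+24] is $K_{\infty,\infty}$.

Adding unused symbols to the vocabulary changes no prediction. In proofs we may therefore use an unlimited supply of extra *ghost symbols*.

### 3.2 Large effective width is sufficient

**Theorem 3.1** (Finite transformers generalize on unseen symbols). *Let $\beta\gamma\ne0$ and let $\phi$ be non-constant. For every template task and all $\varepsilon,\delta\in(0,1)$, there are $\lambda>0$ and $W<\infty$ such that the following holds. If $\min(w,n,\rho)\ge W$, then every instance $x$ of every $z_j$ satisfies*
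$$\mathbb P\big[|\hat f(x)-f_j|>\varepsilon\big]\le\delta,$$
*where the probability is over the data and the initialization. Neither $\lambda$ nor $W$ depends on the vocabulary or on the substitution distributions.*

*Moreover, the condition $w\ge W$ can be replaced by $\min(d,M,H)\ge C/(\varepsilon^2\delta)$, with any $D\ge1$.*

**Proof sketch.** (1) We show that training generalizes whenever a good readout of bounded norm exists. (2) We find such readouts for the limiting kernels. (3) We transfer them to finite width. Appendix A assembles the steps.

*(1) A sufficient condition.* A random kernel $K=\langle\Phi,\Phi\rangle$ is *exchangeable* if its law is invariant under permutations of the symbols. All the kernels above are exchangeable.

**Definition 3.2.** A random feature map is **$(\eta,B)$-expressive** if, for every finite set of instances of $z_1,\dots,z_r$, there is a random vector $\theta_*$ such that $\mathbb E\|\theta_*\|^4\le B^4$ and $\mathbb E(\langle\theta_*,\Phi(x)\rangle-f_j)^2\le\eta^2$ for each $x$ of type $z_j$ in the set.

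**Lemma 3.3** (Exchangeability suffices). *Let $K$ be exchangeable and $(\eta,B)$-expressive, with $\sup_x\mathbb EK(x,x)^3\le C$. Fix $\nu$-diverse training strings and $\lambda\in(0,1]$. Then every instance $x$ of $z_j$ satisfies*
$$\|\hat f(x)-f_j\|_{L^2}\le C\Big(\eta+B\sqrt\lambda+(1+B)\sqrt\nu+\frac1{\sqrt{n\lambda}}+\frac\nu{\lambda^{3/2}}\Big).$$

To prove this, we pair $x$ with a well-fitted training string of the same type and delete the few samples that share a symbol with either. The deletion barely moves the estimator. After it, the two predictions have the same law.

*(2) Good readouts in the limit.* Let $\mathcal Z$ be the finite set of all types. Define $N^{(D)}_{zz'}=K_{\infty,D}(x,y)$, where $x,y$ have types $z,z'\in\mathcal Z$ and share no symbol.

**Lemma 3.4** (Many heads). *Let $\beta\gamma\ne0$, let $\phi$ be non-constant, and let $1\le D\le\infty$. Then $N^{(D)}$ is positive definite. Also, the Gram matrix of $K^{\rm attn}_{\infty,D}$ on any two distinct strings is nonsingular.*

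The reason is that the average attention paid to [CLS] already gives linearly independent features of the types. A single head cannot average out the symbols. Its attention weights still reveal which tokens are equal, and a non-polynomial MLP can decode this.

**Lemma 3.5** (Few heads). *Let $\beta\gamma\neq0$, let $\phi$ be non-polynomial, and let $1\le H<\infty$. For every $\eta>0$, the kernel $K_{H,\infty}$ is $(\eta,B)$-expressive for some $B<\infty$.*

*(3) Passing to finite width.* We build readouts from a fixed number of ghost strings. We therefore need to control $\hat K$ only on a bounded number of strings, whatever $n$ and $|\mathcal X|$ are.

**Lemma 3.6** (Finite-width kernel). *Let $\beta\gamma\neq0$ and let $\phi$ be non-constant.*

- *(a) Each moment of $\hat K(x,x)$ is bounded uniformly in $x,H,D,d,M$.*
- *(b) $\mathbb E(\hat K(x,y)-K_{\infty,D}(x,y))^2\le C/\min(d,M,H)$.*
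- *(c) For fixed $H$ and $\min(d,M,D)\to\infty$, the kernel $\hat K$ converges in law to $K_{H,\infty}$ on every finite set of strings.*

### 3.3 Large effective width is necessary

Let $\mathtt A,\mathtt B$ be symbols that the training distribution never uses. A *learning rule* chooses $\theta$ from the data and from all initial weights except $e_{\mathtt A}$ and $e_{\mathtt B}$. This includes gradient training of the readout with any loss, regularizer and amount of data.

**Theorem 3.7** (Converse). *Fix $\phi,\beta,\gamma$ and $W$. There is $c>0$, depending only on these, such that the following holds. Suppose that $w\le W$, or that $\beta\gamma=0$, or that $\phi$ is constant. Then there is a task with at most $1/c$ templates, labels $\pm1$ and $\mathcal R=\{\mathrm{[CLS]}\}$ on which every learning rule satisfies*
$$\mathbb P\big[|\langle\theta,\Phi(x)\rangle-f_j|\ge c\big]\ge c$$
*for some $j$ and some instance $x$ of $z_j$ with symbols in $\{\mathtt A,\mathtt B\}$.*

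The proof, in Appendix F, finds one obstruction for each way that $w$ can be small. If $d$ or $M$ is small, the features have low rank. If $HD$ is small, the attention outputs on $\mathtt{AA}$ and $\mathtt{AB}$ have overlapping laws. If $H$ is small and $\phi$ is a polynomial, accuracy on typical embeddings would extrapolate to embeddings that every head ignores, where the two strings look the same.

### 3.4 The rate at infinite width

**Theorem 3.8.** *Let $\beta\gamma\ne0$, let $\phi$ be non-constant, and use the kernel $K_{\infty,\infty}$. Let $\delta\in(0,1)$.*

- *(a) If $C(1/\rho+\sqrt{\log(2/\delta)/n})\le\lambda\le1$, then with probability at least $1-\delta$, every unseen instance $x$ of every $z_j$ satisfies $|\hat f(x)-f_j|\le C\lambda$.*
- *(b) If $C(1/\sqrt\rho+\sqrt{\log(2/\delta)/n})\le\lambda\le1$, the same bound holds with probability at least $1-\delta$ for any fixed instance, seen or unseen.*
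- *(c) For every integer $\rho\geq1$, the template $\alpha\,\mathrm{[CLS]}$ with label $1$ has a noiseless training distribution of diversity $\rho$ for which the error on unseen instances is at least $c/\rho$, for all $n$ and all $\lambda>0$.*

Taking the smallest $\lambda$ in (b) gives the bound of [BSA+24] for all these activations and hyperparameters. Taking the smallest $\lambda$ in (a) improves it on unseen symbols. The proof is in Appendix G.

## 4 Analysis in the next-token-prediction setting

Now the vocabulary is finite. The label of $z_j$ is either a fixed token, which we include in $\mathcal R$, or a wildcard that occurs in $z_j$. The substitution is applied to both the template and its label.

The modification of [BSA+24] adds $b_hI$ to the value-output matrix of head $h$, which contributes $b_h\sum_ia_i^hv_i$ to its output. Reading this vector with the tied unembedding $e_t/d$ gives $b_hm_t(x)$ as $d\to\infty$. As in [LFGS26], we let this copying path bypass the MLP. We thus study the infinite-width model with logits
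$$
f^\Theta_t(x)=\langle\theta_t,\Phi(x)\rangle+\mathbb E[b\,m_t(x)],\qquad t\in\mathcal X. \tag{3}
$$
Here $\Phi$ is a feature map of $K_{\infty,\infty}$, and $b$ is a square-integrable function of the ideal head, so there is one scalar per head. The parameters $\Theta=((\theta_t)_t,b)$ have squared norm $\sum_t\|\theta_t\|^2+\mathbb Eb^2$. Let $\hat\Theta$ minimize the average cross-entropy loss plus $\lambda\|\Theta\|^2$.

**Theorem 4.1** (Generalization to unseen labels). *Let $\beta\gamma\ne0$ and let $\phi$ be non-constant. Let $\nu$ be as in Lemma 2.3, suppose that $\nu\le1/2$, and take $\lambda=\sqrt\nu/\log(|\mathcal X|/\nu)$. With probability at least $1-\delta$, the cross-entropy loss of $\hat\Theta$ on every instance of every template is at most*
$$C\sqrt\nu\,\log(|\mathcal X|/\nu).$$

Once this bound is below $\log2$, the largest logit is correct on all instances. A sample size and a diversity polylogarithmic in $|\mathcal X|$ are therefore enough. The proof is in Appendix H.

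## 5 Discussion

Two separate mechanisms let a transformer generalize on unseen symbols. Many heads average out the identities of the symbols, and then a linear MLP suffices. A single wide head retains those identities, and a non-polynomial MLP can remove them afterwards. Theorem 3.7 shows that one of the two must be available.

The threshold $W$ for few heads comes from a density argument and is not explicit, so its dependence on the accuracy remains open. Theorem 4.1 is proved only at infinite width. It would also be interesting to know whether training the attention weights changes the criterion.

## A Proof of Theorem 3.1

Fix $\eta\in(0,1)$. We first show that all networks of large effective width are $(\eta,B)$-expressive with a common $B$.

**Many heads.** The matrix $N^{(D)}$ is continuous in $D$ on the compact set $\mathbb N\cup\{\infty\}$, because $T$ converges in law as $D\to\infty$. By Lemma 3.4 it is uniformly positive definite. So the system $\sum_{j'}N^{(D)}_{z_jz_{j'}}c_{j'}=f_j$, $j\le r$, has a solution with $|c_j|\le C$.

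Given a finite set of instances, choose instances $\tilde x^j$ of $z_j$ made with ghost symbols outside that set. Put $\theta_*=\sum_jc_j\Phi(\tilde x^j)$. By Lemma 3.6(a) and (b), the network is $(\eta,C)$-expressive whenever $\min(d,M,H)\ge H_0:=C/\eta^2$. This settles the case of polynomial $\phi$.

**Few heads.** Let $\phi$ be non-polynomial and fix $H<H_0$. Form a noiseless ghost dataset with $q$ instances of each template, no two of which share a symbol. It is $1/(qr)$-diverse.

Apply Lemmas 3.3 and 3.5 to the bounded kernel $K_{H,\infty}$ on this dataset. Choose the accuracy in Lemma 3.5 small, then a ridge parameter $\lambda_0$ small, and then $q$ large. The resulting predictor has $L^2$ error at most $\eta/2$ on every instance.

At finite width, let $\theta_*$ solve (1) on the same ghost dataset with parameter $\lambda_0$. Comparison with $\theta=0$ gives $\|\theta_*\|\le\max_j|f_j|/\sqrt{\lambda_0}$. Let $x$ be an instance without ghost symbols. The squared error of $\theta_*$ on $x$ is a continuous function of the Gram matrix of $qr+1$ strings, and it is uniformly integrable by Lemma 3.6(a). By Lemma 3.6(c), its mean is at most $\eta^2$ once $\min(d,M,D)$ is large. By exchangeability, this threshold depends on $x$ only through its type.

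There are finitely many $H<H_0$, and for these $w\ge W$ forces $D\geq W/H_0$. So a single $B$ and a single threshold on $w$ cover all cases.

**Conclusion.** Choose $\lambda\le1$ with $B\sqrt\lambda\le\eta$. For large $n$ and $\rho$, Lemma 2.3 shows that with probability at least $1-\delta/2$ the strings are $\nu$-diverse, with the last three terms in Lemma 3.3 each at most $\eta$. Given such strings, the $L^2$ error is at most $C\eta$. The constant is uniform over the widths by Lemma 3.6(a). Take $\eta=c\varepsilon\sqrt\delta$ and apply Chebyshev's inequality. This choice gives $H_0=C/(\varepsilon^2\delta)$, which proves the last assertion as well. ∎

## B Generalization from exchangeability (Proof of Lemma 3.3)

Write $\Phi_i=\Phi(x^i)$, let $y_i^0$ be the noiseless labels, and let $G$ be the Gram matrix of the training strings.

**A well-fitted sample.** The estimator is linear in the labels, so $\hat f=\hat f^0+\hat f^{\rm noise}$. Take $\theta_*$ from Definition 3.2 for the set of clean samples, and compare with it in (1). This gives
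$$\mathbb E\frac1n\sum_i(\hat f^0(x^i)-y_i^0)^2\le\eta^2+C\nu(1+B^2)+\lambda B^2.$$
For the noise,
$$\mathbb E\frac1n\sum_i\hat f^{\rm noise}(x^i)^2=\frac{\sigma^2}n\mathbb E\operatorname{tr}\big[G^2(G+n\lambda I)^{-2}\big]\le\frac{\sigma^2\,\mathbb E\operatorname{tr}G}{n^2\lambda}\le\frac C{n\lambda}.$$
The template $z_j$ has at least $\mu_0n$ clean samples. Hence one of them, say $x^i$, satisfies
$$\|\hat f(x^i)-f_j\|_{L^2}\le C\big(\eta+B\sqrt\lambda+(1+B)\sqrt\nu+(n\lambda)^{-1/2}\big). \tag{4}$$
The index $i$ is deterministic.

**Exchanging it with the test string.** There is a permutation $\pi$ with $\pi(x^i)=x$ that moves only symbols of $x^i$ and $x$. Let $J$ index the training strings that contain a symbol of $x^i$ or $x$, so $|J|\le2k\nu n$. Let $\theta_J$ minimize (1) with the terms in $J$ deleted and the factor $1/n$ kept.

The prediction of $\theta_J$ on a string is a function of the labels and of the Gram matrix of that string and the remaining strings. The permutation $\pi$ fixes all remaining strings. So $\langle\theta_J,\Phi(x)\rangle$ and $\langle\theta_J,\Phi(x^i)\rangle$ have the same law.

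Subtracting the two normal equations gives
$$\Big(\lambda I+\frac1n\sum_l\Phi_l\otimes\Phi_l\Big)(\hat\theta-\theta_J)=\frac1n\sum_{l\in J}(y_l-\langle\theta_J,\Phi_l\rangle)\Phi_l.$$
Therefore
$$\|\hat\theta-\theta_J\|\le\frac1{\lambda n}\sum_{l\in J}\big(|y_l|+\|\theta_J\|\|\Phi_l\|\big)\|\Phi_l\|.$$
Also $\lambda\|\theta_J\|^2\le\frac1n\sum_ly_l^2$, and the labels are independent of $K$. Hölder's inequality and the moment assumption give $\|\langle\hat\theta-\theta_J,\Phi(x')\rangle\|_{L^2}\le C\nu\lambda^{-3/2}$ for every string $x'$. Apply this to $x'=x$ and $x'=x^i$, and combine with (4). ∎

## C Independence of averaged attention features (Proof of Lemma 3.4)

Let $\omega=(T,p,(\zeta_t)_{t\in\mathcal R})$. For a string $x$ of type $z$, define
$$\bar a(z)=\mathbb E[a_k(x)\mid\omega],\qquad\bar m(z,\alpha)=\mathbb E[m_t(x)\mid\omega],$$
where $t$ is the symbol of $x$ that replaces the wildcard $\alpha$ of $z$. These functions do not depend on the choice of $x$.

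**Lemma C.1.** *If $\beta\gamma\ne0$, each of the two families $\{\bar a(z)\}_{z\in\mathcal Z}$ and $\{\bar m(z,\alpha)\}_{z\in\mathcal Z,\,\alpha\in z}$ is linearly independent in $L^2$.*

*Proof.* Suppose that a linear combination of one family vanishes almost surely. By Fubini's theorem and continuity, we can fix $T>0$ and distinct nonzero values $(\zeta_t)_{t\in\mathcal R}$ so that it vanishes for all $p$.

Put $b=\beta T$, $\xi_t=e^{b\zeta_t}$, and $u_i=e^{b\gamma(p_i-p_k)}/\xi_{\rm[CLS]}$ for $i<k$. As $p$ varies, $u$ ranges over $(0,\infty)^{k-1}$. With $S=\sum_{i<k}u_i\xi_{x_i}$, we have
$$a_k(x)=\frac1{1+S},\qquad m_t(x)=\sum_{i:x_i=t}u_i\,\partial_{u_i}\log(1+S).$$
Lognormal variables have all moments, so we may differentiate under the expectation and let $u\to0$. For a multi-index $l\in\mathbb Z_{\geq0}^{k-1}\setminus\{0\}$, put $l(\alpha)=\sum_{i:z_i=\alpha}l_i$. Then
$$\mathbb E\Big[\prod_{i<k}\xi_{x_i}^{l_i}\,\Big|\,\omega\Big]=e^{Q_z(l)},\qquad Q_z(l)=b\sum_{i<k:\,z_i\in\mathcal R}l_i\zeta_{z_i}+\frac{b^2}2\sum_\alpha l(\alpha)^2.$$
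At $u=0$ this yields
$$\partial^l\bar a(z)=(-1)^{|l|}|l|!\,e^{Q_z(l)},\qquad\partial^l\bar m(z,\alpha)=(-1)^{|l|-1}(|l|-1)!\,l(\alpha)\,e^{Q_z(l)}.$$
The assumed relation thus becomes
$$\sum_zL_z(l)e^{Q_z(l)}=0\quad\text{for all }l\neq0. \tag{5}$$
Here $L_z=c_z$ for the first family, and $L_z(l)=\sum_\alpha c_{z,\alpha}l(\alpha)$ for the second.

The polynomials $Q_z$ are distinct. Indeed, the quadratic part identifies the wildcard positions and which of them are equal, and the linear part identifies the fixed tokens. If some $L_z$ is a nonzero polynomial, choose $l\neq0$ at which it is nonzero and at which all the values $Q_{z'}(l)$ differ.

Evaluate (5) at $ql$ and let the integer $q$ tend to infinity. The $L_z$ are homogeneous of a common degree. The polynomials $q\mapsto Q_z(ql)$ are distinct and have no constant term, so their differences tend to $\pm\infty$. One nonzero term therefore dominates all the others, which contradicts (5). Hence every $L_z$ is zero, and so is every coefficient. ∎

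*Proof of Lemma 3.4.* Let $x,y$ have types $z,z'$ and share no symbol. They use the same coordinates of $\psi$ only at positions and at tokens of $\mathcal R$, and $\psi(x),\psi(y)$ are independent given $\omega$. So the matrix $N^{\rm attn}_{zz'}=K^{\rm attn}_{\infty,D}(x,y)$ is a sum of Gram matrices of conditional means, one for each such coordinate. The summand for position $k$ is $\gamma^2\mathbb E[\bar a(z)\bar a(z')]$, which is positive definite by Lemma C.1. Hence $N^{\rm attn}$ is positive definite.

Put $\sigma_z^2=K^{\rm attn}_{\infty,D}(x,x)>0$, and let $h_q(z)$ be the coefficients of $\phi(\sigma_z\,\cdot)$ in the orthonormal Hermite basis. Then
$$N^{(D)}_{zz'}=\sum_{q\ge0}h_q(z)h_q(z')\Big(\frac{N^{\rm attn}_{zz'}}{\sigma_z\sigma_{z'}}\Big)^q.$$
Every term is positive semidefinite. By the Schur product theorem, the entrywise $q$th power is positive definite for $q\ge1$. Thus $c^TN^{(D)}c=0$ forces $c_zh_q(z)=0$ for all $z$ and all $q\ge1$. Since $\phi$ is non-constant, $c=0$.

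For the last assertion, suppose that $\psi(x)$ and $\psi(y)$ are proportional in $L^2$. Attention weights sum to one, so $a(x)=a(y)$ almost surely. The identity
$$\log\frac{a_i(x)}{a_k(x)}=\beta T\big(\zeta_{x_i}-\zeta_{\rm[CLS]}+\gamma(p_i-p_k)\big) \tag{6}$$
then gives $\zeta_{x_i}=\zeta_{y_i}$ almost surely for each $i$. So $x=y$. ∎

## D Decoding a fixed number of heads (Proof of Lemma 3.5)

Let $\Psi(x)=H^{-1/2}(\psi^h(x))_{h\le H}$. A feature map for $K_{H,\infty}$ is $\Phi(x)=\phi(\langle g,\Psi(x)\rangle)\in L^2(g)$, where $g$ has independent standard Gaussian coordinates.

Let $u(x)$ collect the coordinates of $\Psi(x)$ indexed by positions or by tokens of $\mathcal R$, and let $g_0$ collect the matching coordinates of $g$. Let $\tau(x)$ be the norm of the other coordinates of $\Psi(x)$. Both $u$ and $\tau$ are bounded. Put $\omega=(p^h,(\zeta^h_t)_{t\in\mathcal R})_{h\le H}$.

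We consider readouts that are bounded measurable functions $\theta(\omega,g_0)$. With $G$ an independent standard Gaussian, their predictions are
$$\langle\theta,\Phi(x)\rangle=\mathbb E_{g_0,G}\big[\theta(\omega,g_0)\,\phi(\langle g_0,u\rangle+\tau G)\big]. \tag{7}$$

The law of $(\omega,u,\tau)$ depends only on the type of $x$. Let $x$ be an instance of a uniformly random template. By (6) for the first head, $(\omega,u)$ determines every $\zeta^1_{x_i}$. The values $\zeta^1_t$ are almost surely distinct, so $(\omega,u)$ determines the type of $x$. It therefore determines the label and $\tau$.

It now suffices to show that the functions (7) are dense in $L^2(\omega,u)$. Approximating the label to within $\eta/\sqrt r$ then gives one bounded readout with error at most $\eta$ on every instance.

Let $F\in L^2(\omega,u)$ be orthogonal to all the functions (7). For almost every $\omega$, we have
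$$\mathbb E[F\,\phi(\langle g_0,u\rangle+\tau G)\mid\omega]=0$$
for almost every $g_0$, and by continuity for every $g_0$. The attention weights of the first head sum to one, so there is a fixed vector $g_1$ with $\langle g_1,u\rangle=1$. Replacing $g_0$ by $g_0+tg_1$ gives
$$\mathbb E[F\,\phi(t+\langle g_0,u\rangle+\tau G)\mid\omega]=0\quad\text{for all }t\in\mathbb R.$$
Take the Fourier transform in $t$. We obtain $\chi\hat\phi=0$ as tempered distributions, where
$$\chi(s)=\mathbb E\big[Fe^{-s^2\tau^2/2}e^{is\langle g_0,u\rangle}\mid\omega\big]$$
is smooth with bounded derivatives.

Since $\phi$ is not a polynomial, the support of $\hat\phi$ contains a point $s_0\ne0$. Hence $\chi(s_0)=0$ for every $g_0$. By uniqueness of Fourier transforms of finite measures, $Fe^{-s_0^2\tau^2/2}=0$ almost surely given $\omega$. So $F=0$. ∎

## E The kernel at finite width (Proof of Lemma 3.6)

Fix a finite set of strings. Let $\Gamma$ be the Gram matrix, divided by $d$, of their token embeddings and the positional embeddings. Let $\Sigma_0,\dots,\Sigma_3$ be the Gram matrices on these strings of
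$$(HD)^{-1/2}(o^h)_h,\qquad d^{-1/2}\bar o,\qquad M^{-1/2}\phi(W_A\bar o/\sqrt d),\qquad\Phi.$$

Given the embeddings, the heads are i.i.d. In each head, the $D$ coordinates of the values $W_{V,h}v/\sqrt d$ are i.i.d. Gaussian with covariance $\langle v,v'\rangle/d$, and they are independent of the attention weights. Conditioning on $W_{K,h}$ shows that the weights have the form (2), except that $(\zeta,p)$ has covariance
$$\Gamma'=\frac{\|v_k\|^2}{(1+\gamma^2)d}\,\Gamma.$$
This is a polynomial in $\Gamma$ that equals $I$ at $\Gamma=I$.

Given the preceding layers, $\Sigma_1,\Sigma_2,\Sigma_3$ are averages of $d,M,d$ i.i.d. matrices. The summands are $gg^T$, $\phi(g)\phi(g)^T$ and $gg^T$, where $g$ is centered Gaussian with covariance $\Sigma_0,\Sigma_1,\Sigma_2$ respectively.

**(a)** Each coordinate of $o^h$ is a convex combination of $k$ value coordinates. Jensen's inequality and the growth of $\phi$ then bound all moments of these summands and averages, layer by layer and uniformly in the widths.

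By the Marcinkiewicz–Zygmund inequality, it follows that an average of $m$ such conditionally i.i.d. terms is within $O(m^{-1/2})$ of its conditional mean in every $L^q$, $q<\infty$. Likewise $\Gamma-I=O(d^{-1/2})$ in every such $L^q$.

**(b)** Use the set $\{x,y\}$, which is a singleton if $x=y$. Up to relabeling there are finitely many such sets. If $F$ has polynomial growth and $\Sigma_*$ ranges over a compact set of positive definite matrices, then
$$|\mathbb E_{N(0,\Sigma)}F-\mathbb E_{N(0,\Sigma_*)}F|\le C\|\Sigma-\Sigma_*\|(1+\|\Sigma\|)^C. \tag{8}$$
Near $\Sigma_*$ this follows by differentiating the Gaussian density. Elsewhere it follows from the growth bound.

View $\Sigma_0$ as an average over heads. Apply (8) to products of two attention weights, with $\Sigma=\Gamma'$ and $\Sigma_*=I$. These products lie in $[0,1]$, so the constant does not depend on $D$. We get $\Sigma_0=K^{\rm attn}_{\infty,D}+O(\min(d,H)^{-1/2})$ in every $L^q$, and the same holds for $\Sigma_1$.

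By Lemma 3.4 and continuity in $D$, the limiting Gram matrices form a compact set of positive definite matrices. So (8) also applies to the layer with $\phi$. Adding the sampling errors of the last two layers proves (b).

**(c)** Since $\Gamma\to I$ in probability and $D\to\infty$, the attention weights of the $H$ heads converge jointly in law to those of independent ideal heads. Given the embeddings and these weights, $\Sigma_0$ is an average of $D$ i.i.d. terms. Its conditional mean is $\frac1H\sum_h\langle\psi^h(x),\psi^h(y)\rangle+O(\|\Gamma-I\|)$, with $\psi^h$ formed from the actual weights. Hence $\Sigma_0$ converges in law to $K^{\rm attn}_{H,\infty}$.

The sampling errors of the other layers vanish. The map $\Sigma\mapsto\mathbb E_{N(0,\Sigma)}\phi(g)\phi(g)^T$ is continuous on all positive semidefinite matrices, which proves (c). ∎

## F Failure at bounded effective width (Proof of Theorem 3.7)

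We omit the final [CLS] from the notation. Constants in this section depend only on $\phi,\beta,\gamma,W$.

**Degenerate hyperparameters.** If $\beta\gamma=0$ or $\phi$ is constant, then $\Phi(\mathtt{AAB})=\Phi(\mathtt{ABA})$. Giving these two types opposite labels proves the claim. From now on, assume that neither degeneracy occurs.

**Small $d$ or $M$.** Let $d_0\ge W$ be a constant chosen below, and suppose that $\min(d,M)\le d_0$. Take $r=\min(d,M)+1$ strings $x^j$ of length $r+2$, where $x^j$ has $\mathtt B$ in position $j$ and $\mathtt A$ elsewhere. Their types are distinct.

The features lie in the row space of $W_B$, so there is a nontrivial relation $\sum_jc_j\Phi(x^j)=0$. If labels $f_j=\pm1$ agree in sign with all nonzero $c_j$, no readout fits them all with error less than $1$. Hence some fixed labeling cannot be fitted with probability at least $2^{-r}$. For that labeling and any rule, some string has error at least $1$ with probability at least $2^{-r}/r$.

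**Setup for the remaining cases.** Now $\min(d,M)>d_0$. So either $HD\le W$, or $\phi$ is a polynomial and $H\le W$. We use the same/different task, with test strings $\mathtt{AA}$ and $\mathtt{AB}$. Let $\mathcal F$ be generated by all the randomness except $e_{\mathtt A},e_{\mathtt B}$. The prediction is $P(o)$, where $o=(o^h)_h$ and the function $P$ is $\mathcal F$-measurable.

The logit of position $i$ in head $h$ is $\langle b_h,v_i\rangle$, where
$$b_h=\frac{\beta W_{Q,h}^TW_{K,h}v_3}{d\sqrt D}=\frac{\beta T_hg_h}{\sqrt d},\qquad T_h=\frac{\|W_{K,h}v_3\|}{\sqrt{dD}}.$$
The $g_h$ are independent standard Gaussian vectors, and they are independent of the $T_h$, the embeddings and the value matrices. The laws of the $T_h$ are tight in $(0,\infty)$, uniformly in $d$ and $D$. Put $\ell_t^h=\langle b_h,e_t\rangle$ and $\kappa_i^h=\langle b_h,\gamma P_i-v_3\rangle$. Then
$$a_i^h=\frac{e^{\ell^h_{x_i}+\kappa_i^h}}{Z_h}\quad(i=1,2),\qquad a_3^h=\frac1{Z_h},\qquad Z_h=1+\sum_{i=1}^2e^{\ell^h_{x_i}+\kappa_i^h}.$$

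A bounded number of independent $N(0,I/d)$ vectors are nearly orthonormal with high probability when $d$ is large. So we can choose $d_0$ and an event $\mathcal E\in\mathcal F$ of probability at least $1/2$ on which the following hold.

- The offsets $\kappa_i^h$ are bounded by $C$, and the covariance of $\ell_t=(\ell_t^h)_h$ has spectrum in $[c,C]$, for $t\in\{\mathtt A,\mathtt B\}$.
- If $HD\le W$, the joint covariance of $\ell_t$ and $Y_t=(W_{V,h}e_t/\sqrt d)_h$ also has spectrum in $[c,C]$. In this case the vectors $W_{V,h}P_i/\sqrt d$ and $W_{V,h}v_3/\sqrt d$ are also bounded by $C$.

Condition on $\mathcal F$ and assume $\mathcal E$. The vector $\ell=(\ell_{\mathtt A},\ell_{\mathtt B})$ has density at least $c$ on the cube $\mathcal Q=[0,1]^{2H}$. It suffices to show that one of the two strings has error at least $c$ with conditional probability at least $c$.

**Small $HD$.** Given $\ell\in\mathcal Q$, either string has $o=\Lambda Y_{\mathtt A}+\Lambda'Y_{\mathtt B}+o_0$. Here $o_0$ is bounded, and $\Lambda,\Lambda'$ are diagonal with entries in $[c,1]$ and $[0,1]$ respectively. So $o$ is Gaussian in $\mathbb R^{HD}$, with bounded mean and with covariance spectrum in $[c,C]$.

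Integrating over $\ell$, the law of $o$ for each string dominates $c$ times Lebesgue measure on the unit ball. One of the sets $\{P\le0\}$ and $\{P\ge0\}$ fills at least half of that ball. Hence one string has error at least $1$ with probability at least $c$.

**Small $H$ and polynomial $\phi$.** Let $q=\deg\phi$, so that $P$ is a polynomial of degree at most $q$. Let $o_*=(W_{V,h}v_3/\sqrt d)_h$ be the output when every head attends only to [CLS]. Choose the string whose label $y\in\{\pm1\}$ satisfies $|P(o_*)-y|\ge1$.

Put $Z=\prod_hZ_h$. The vector $Zo$ is a polynomial of degree at most $H$ in the variables $e^{\ell_t^h}$. Its constant term is $o_*$, and its other coefficients are affine in $(e_{\mathtt A},e_{\mathtt B})$. Also, $(e_{\mathtt A},e_{\mathtt B})$ is a linear function of $\ell$ plus an independent Gaussian vector. It follows that
$$R(\ell):=Z^q\,\mathbb E[P(o)-y\mid\mathcal F,\ell]=\sum_{m\in\mathbb Z_{\ge0}^{2H},\ |m|\le qH}R_m(\ell)e^{\langle m,\ell\rangle},$$
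where each $R_m$ is a polynomial of degree at most $q$, and $R_0=P(o_*)-y$.

The functions $\ell^ae^{\langle m,\ell\rangle}$ that occur here are linearly independent on $\mathcal Q$. They span a finite-dimensional space that depends only on $q$ and $H$. Equivalence of norms on this space gives
$$\|R\|_{L^1(\mathcal Q)}\ge c|R_0|\ge c,\qquad\|R\|_{L^\infty(\mathcal Q)}\le C\|R\|_{L^1(\mathcal Q)}.$$
So $|R|\ge c$ on a subset of $\mathcal Q$ of measure at least $c$. Since $Z\le C$ on $\mathcal Q$, with probability at least $c$ over $\ell$ we have $|\mathbb E[P(o)-y\mid\mathcal F,\ell]|\ge c$.

For fixed $\ell$, the error $U=P(o)-y$ is a polynomial of degree at most $q$ in Gaussian variables. Such polynomials satisfy $\mathbb EU^4\le9^q(\mathbb EU^2)^2$ [OD14, Chapter 9]. The Paley–Zygmund inequality gives $\mathbb P[|U|\ge|\mathbb EU|/2]\ge\frac9{16}9^{-q}$, which completes the proof. ∎

## G The rate at infinite width (Proof of Theorem 3.8)

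Write $K=K_{\infty,\infty}$ and $N=N^{(\infty)}$. Inner products and norms on $\mathbb R^n$ are taken with respect to the uniform probability measure on the samples. By Lemma 2.3 with $\delta/3$, we may assume that the strings are $\nu$-diverse and that $\lambda/\nu$ is at least a large constant.

**A resolvent bound.** Let $V\in\{0,1\}^{n\times\mathcal Z}$ record the types of the training strings, including the bad ones. Put
$$\Pi=V^TV/n,\qquad\bar K=VNV^T/n,\qquad S=\big(K(x^i,x^l)/n\big)_{i,l}+\lambda I.$$
The Woodbury identity gives
$$(\bar K+\lambda I)^{-1}=\lambda^{-1}\big(I-V(\Pi+\lambda N^{-1})^{-1}V^T/n\big).$$
For any $v\in\mathbb R^n$ we have $V^Tv/n=\Pi\bar v$, where $\bar v$ lists the averages of $v$ over the types, with zero for absent types. Moreover,
$$(\Pi+\lambda N^{-1})^{-1}\Pi=I-\lambda(\Pi+\lambda N^{-1})^{-1}N^{-1}$$
has spectral norm at most $1+\|N\|\|N^{-1}\|$. So $\|(\bar K+\lambda I)^{-1}\|_{\infty\to\infty}\le C/\lambda$.

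The entries of $S-\bar K-\lambda I$ are $O(1/n)$, and they vanish unless the two strings share a symbol. Its $\infty\to\infty$ norm is therefore at most $C\nu$. With $\Delta=S-\bar K$, a Neumann series gives
$$\|S^{-1}\|_{q\to q}\le C/\lambda,\qquad\|\Delta\|_{q\to q}\le C\lambda \tag{9}$$
for $q=\infty$. Both matrices are symmetric, so (9) also holds for $q=1,2$.

**Parts (a) and (b).** Let $I_j$ index the clean samples of $z_j$, and put $u_j=(n/|I_j|)\mathbf 1_{I_j}$. For an instance $x$ of $z_j$, write
$$\mathbf k=(K(x^i,x))_i=\bar Ku_j+\mathbf k^\circ.$$
The vector $\mathbf k^\circ$ is bounded and is supported on the strings that share a symbol with $x$. We have $\hat f(x)=\langle y,S^{-1}\mathbf k\rangle$, and
$$S^{-1}\mathbf k=u_j+S^{-1}v,\qquad v=\mathbf k^\circ-\Delta u_j,\qquad\|v\|_1\le C\lambda.$$

The principal submatrix of $N$ on $z_1,\dots,z_r$ is invertible. So the noiseless labels can be written as $y^0=\bar Kb+e$, where $b$ is a bounded combination of $u_1,\dots,u_r$, and $e$ is bounded and supported on the bad samples. Since $\langle y^0,u_j\rangle=f_j$, (9) gives
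$$|\langle y^0,S^{-1}\mathbf k\rangle-f_j|=|\langle b-S^{-1}\Delta b,v\rangle+\langle e,S^{-1}v\rangle|\le C\lambda+\frac C\lambda\|e\|_1\|v\|_\infty.$$
The noise contributes a centered Gaussian with standard deviation
$$\sigma n^{-1/2}\|S^{-1}\mathbf k\|_2\le Cn^{-1/2}(1+\|\mathbf k^\circ\|_2/\lambda).$$

In (a), $\mathbf k^\circ=0$, so $\|v\|_\infty\le C\lambda$, while $\|e\|_1\le C\nu$. All unseen instances of one template receive the same prediction. A Gaussian tail bound for each of the $r$ templates finishes the proof.

In (b), Bernstein's inequality shows that, with probability at least $1-\delta/3$, the fraction of samples that are bad or share a symbol with $x$ is at most $C(1/\rho+\log(2/\delta)/n)\le C\lambda^2$. Then $\|e\|_1\le C\lambda^2$, $\|\mathbf k^\circ\|_2\le C\lambda$ and $\|v\|_\infty\le C$. The same conclusion follows.

**Part (c).** Substitute $\alpha$ uniformly from $\rho$ symbols. On instances of this template, $K(x,y)=\kappa_0+\kappa_1\mathbf 1[x=y]$. Lemma 3.4 gives $\kappa_0>0$. It also gives $\kappa_1=\frac12\mathbb E(\phi(g_x)-\phi(g_y))^2>0$, since the Gaussian pair is nondegenerate for $x\neq y$.

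Suppose that symbol $t$ occurs $n_t$ times. By the Sherman–Morrison formula, the prediction on an unseen instance is $\kappa_0U/(1+\kappa_0U)$, where
$$U=\sum_t\frac{n_t}{\kappa_1n_t+n\lambda}\le\frac\rho{\kappa_1}.$$
The error is therefore at least $\kappa_1/(\kappa_1+\kappa_0\rho)$. ∎

## H Next-token prediction (Proof of Theorem 4.1)

By Lemma 2.3, we may assume that the strings are $\nu$-diverse. Put $\Lambda=\log(|\mathcal X|/\nu)$. By (3), $\max_t|f_t^\Theta(x)|\le C\|\Theta\|$. The cross-entropy is $2$-Lipschitz in the maximum norm of the logits. So the loss on each sample is convex and $C$-Lipschitz in $\Theta$.

**An exact solution of bounded norm.** By Lemma C.1, there is $b_*$ in the span of the functions $\bar m(z_j,\alpha)$ such that
$$\mathbb E[b_*\bar m(z_j,\alpha)]=\mathbf 1[\alpha\text{ is the label of }z_j].$$
Set $\theta_t=0$ for all symbols $t$. Since $b_*$ depends only on $\omega$, on any instance of a template the logit of a symbol is $1$ if that symbol is the label, and $0$ otherwise.

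For $t\in\mathcal R$, the term $\mathbb E[b_*m_t(x)]$ depends only on the type of $x$. By Lemma 3.4, a combination $\theta_t$ of the features of $r$ ghost instances corrects this logit to $\mathbf 1[t\text{ is the label}]$. We obtain parameters $\Theta_*$ with $\|\Theta_*\|\le C$ whose logits on every instance form the indicator vector of its label.

The loss of $\Lambda\Theta_*$ is at most $|\mathcal X|e^{-\Lambda}=\nu$ on clean samples and at most $C\Lambda$ on bad samples. So the average training loss of $\hat\Theta$ is at most $C(\nu\Lambda+\lambda\Lambda^2)$. Each template therefore has a clean sample $x^i$ whose loss obeys the same bound, with a larger constant.

**Exchanging it with the test string.** Let $x$ be an instance of the same template, and define $\pi$ and $J$ as in Appendix B. Let $\Theta_J$ be the minimizer after the terms in $J$ are deleted. The objective is $2\lambda$-strongly convex, and the deleted part is $C\nu$-Lipschitz. Hence $\|\hat\Theta-\Theta_J\|\le C\nu/\lambda$.

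The kernel $K_{\infty,\infty}$ is invariant under $\pi$, so there is an isometry $U_\pi$ of the span of the features with $U_\pi\Phi(x')=\Phi(\pi x')$. Define $\pi\Theta$ by
$$(\pi\theta)_{\pi t}=U_\pi\theta_t,\qquad(\pi b)(\zeta,p)=b(\zeta\circ\pi,p).$$
This action preserves norms, and $f^{\pi\Theta}_{\pi t}(\pi x')=f^\Theta_t(x')$.

Every label lies in $\mathcal R$ or occurs in its string, so $\pi$ fixes each remaining sample together with its label. By uniqueness of the minimizer, $\pi\Theta_J=\Theta_J$. Thus $\Theta_J$ has the same loss on $x$ and on $x^i$. The loss of $\hat\Theta$ on $x$ is therefore at most
$$C(\nu\Lambda+\lambda\Lambda^2+\nu/\lambda)\le C\sqrt\nu\,\Lambda.\qquad∎$$
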